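# Weak Recovery with Unknown Vertex Parameters in the Degree-Heterogeneous Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Degree-Heterogeneous Stochastic Block Model (DHSBM), each vertex $u$ sends arcs inside its community with an unknown probability $p_u$, and outside with an unknown probability $q_u$. We ask when two uniformly random communities can be recovered better than by chance if typical degrees are bounded. We identify an explicit quantity $\rho=\alpha+\sqrt\beta$, determined by the limiting distribution of the parameters.

If $\rho>1$, an algorithm that is given no parameters succeeds in time $O(|E|+n^{1+\varepsilon})$, for any fixed $\varepsilon>0$. If $\rho\le1$, no algorithm succeeds, provided that the mean degree is finite and the biases $(p_u-q_u)/(p_u+q_u)$ lie within a factor 2 of each other. For arbitrary biases and bounded expected degrees, low-degree tests fail when $\rho<1$ in the Poisson version of the model. Exhaustive search, however, can succeed at arbitrarily small $\rho$.

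Heterogeneity can therefore hurt as well as help. There are two vertex types, each recoverable alone and with the same signal-to-noise ratio, whose mixture cannot be recovered by any algorithm.

**Keywords:** Community Detection; Degree-Heterogeneous Stochastic Block Model; Weak Recovery; Kesten–Stigum Threshold.

## 1. Introduction

The Stochastic Block Model (SBM) is the standard benchmark for graph clustering, but it treats all vertices alike. To describe directed social networks, Cohen-Addad, Mallmann-Trenn and Saulpic (2022) introduced the DHSBM, where every vertex has its own unknown pair $(p_u,q_u)$. They proved that exact recovery is possible when $\min_u(p_u-q_u)/\sqrt{p_u}\ge C\sqrt{\log n/n}$. They also asked how the information-theoretic limits of the model compare with those of the SBM.

Their condition forces every degree to be at least logarithmic, whereas most users of a social network have few connections. When typical degrees are bounded, exact recovery is impossible. The goal is then *weak recovery*: finding a partition that is correlated with the true one. In the two-community SBM, this is possible exactly above the Kesten–Stigum threshold.

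This is also the regime where it matters that the parameters are unknown. A vertex with three arcs reveals little about its own $p_u$ and $q_u$, so there are $2n$ parameters that can never be estimated consistently. We study where the threshold lies in this situation, and what ignorance of the parameters costs.

### 1.1. Our Results

Describe a vertex by its *expected degree*, its *bias* and its *signal-to-noise ratio*:
$$d_u=\frac{n(p_u+q_u)}2,\qquad \theta_u=\frac{p_u-q_u}{p_u+q_u}\in[0,1],\qquad \lambda_u=d_u\theta_u^2 .$$
Throughout, there are two communities, and the labels are uniform and independent of the parameters. The empirical distribution of $(d_u,\theta_u)$ converges to a law $\pi$, called the *profile*.

Draw $(d,\theta)\sim\pi$, and then $k\sim\mathrm{Poi}(d)$. Let $m_j(k)=\mathbb E[\theta^j\mid k]$, and define
$$\alpha=\mathbb E\big[k\,m_1(k)^2\big],\qquad \beta=\mathbb E\big[k(k-1)\,m_2(k)^2\big],\qquad \rho(\pi)=\alpha+\sqrt\beta\in[0,\infty].$$
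If all vertices are identical, then $\rho=2\lambda$, and $\rho>1$ is the usual Kesten–Stigum condition.

**Theorem 1** *For every $\varepsilon>0$, there is an algorithm that receives only the graph, uses $O(|E|+n^{1+\varepsilon})$ arithmetic operations, and achieves weak recovery for every parameter sequence whose profile satisfies $\rho(\pi)>1$.*

There is no moment assumption, so power-law degrees are covered. Our lower bounds are for parameters drawn independently from $\pi$, and they apply even to algorithms that know $\pi$.

**Theorem 2** *Suppose that $\mathbb E\,d<\infty$ and that $\theta\in[a,2a]$ almost surely, for some $a>0$. If $\rho(\pi)\le1$, then weak recovery is impossible.*

For these profiles, $\rho=1$ is the exact information-theoretic threshold, including the critical case. The dependence between degree and bias is arbitrary.

For biases that are spread more widely, we show that $\rho=1$ remains a barrier for low-degree polynomials. Let $\mathbb P$ be the Poisson version of the model (Section 1.4), and let $\mathbb Q$ be the same model with all biases set to zero.

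**Theorem 3** *Suppose that $d$ is bounded and $\rho(\pi)<1$. There are $c,C>0$ such that $|\mathbb E_{\mathbb P}f|\le C(\mathbb E_{\mathbb Q}f^2)^{1/2}$ for every polynomial $f$ of degree at most $cn$ in the arc multiplicities. The coefficients of $f$ may depend arbitrarily on the out-degrees.*

Theorem 3 concerns testing. It is standard evidence of computational hardness, not a proof of it. Some restriction on the biases is needed in Theorem 2:

**Theorem 4** *For every $\eta>0$, there is a two-point profile with constant $d$ and $\rho(\pi)<\eta$ such that, for parameters drawn independently from $\pi$, exhaustive search achieves weak recovery.*

We do not determine the information-theoretic threshold for such profiles.

To measure the cost of ignorance, we compare with an algorithm that is told the parameters.

**Proposition 5** *Suppose that $\mathbb E\,d<\infty$ and that all $(p_u,q_u)$ are revealed. Then weak recovery is possible if and only if $\rho^*(\pi):=\mathbb E\lambda+\sqrt{\mathbb E\lambda^2}>1$. Moreover $\rho\le\rho^*$, strictly if $\rho^*<\infty$ and $\theta$ is not almost surely constant on $\{d>0\}$.*

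For weak recovery, the DHSBM is thus incomparable with the directed SBM, whose threshold is $\lambda=1/2$.

**Corollary 6**

1. *(Harder.) Let $\pi$ be uniform on the two points $(d,\theta)=(1,\sqrt\lambda)$ and $(4,\sqrt\lambda/2)$, so that every vertex has $\lambda_u=\lambda$. There is $\lambda_0>1/2$ such that weak recovery is impossible for $\lambda\in(1/2,\lambda_0]$, although it is possible for either type alone.*
2. *(Easier.) If $\theta$ is a positive constant and $\mathbb E\,d^2=\infty$, then weak recovery is possible, however small $\mathbb E\lambda$ is.*

**Proof** In the first case, $\rho$ is proportional to $\lambda$ and strictly below $\rho^*=2\lambda$ (numerically, $\rho\approx1.84\lambda$). In the second, $\beta=\theta^4\mathbb E\,d^2=\infty$. Apply Theorems 1 and 2. ■

### 1.2. Technical Contributions

**Challenges** In the SBM, correlations multiply along a path, and both sides of the Kesten–Stigum theory rest on this fact. It fails here. A sender of out-degree $k$ has correlation $m_1(k)$ with each of its targets, but two of its targets have correlation $m_2(k)$, which in general exceeds $m_1(k)^2$. The out-degree also carries information about the bias. Finally, targets that agree suggest a reliable sender, so information can accumulate faster than additively.

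**Contribution** Our algorithm sums over paths whose edges may point either way. It puts weights on the vertices of a path: a vertex that sends $j\in\{0,1,2\}$ of the path's arcs receives weight about $m_j(k)$. Summing over orientations gives the transfer matrix
$$\begin{pmatrix}\alpha&1\\ \beta&\alpha\end{pmatrix},$$
whose top eigenvalue is $\rho$. To obtain almost linear time, we enforce self-avoidance only within short segments. Suitable weights are selected using a few withheld senders.

For Theorem 2, we replace all noisy information by randomly revealed labels. This leaves three inequalities about repeated flips of a coin with unknown bias. They say that the gain from learning the bias is outweighed by the redundancy of the flips.

### 1.3. Related Work

The threshold of the two-community SBM was predicted by Decelle et al. (2011) and proved by Mossel et al. (2015, 2018) and Massoulié (2014). We borrow several tools from this line of work:

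- the reduction to trees, from Mossel et al. (2015);
- self-avoiding walks, from Massoulié (2014);
- counting walks by their cycles, as in Bordenave et al. (2018);
- color coding (Alon et al., 1995) and cross-validation, as used by Hopkins and Steurer (2017).

Comparison with erasures comes from information percolation (Evans et al., 2000; Abbe and Boix-Adserà, 2020; Polyanskiy and Wu, 2020). For the low-degree method, see Kunisky et al. (2019).

**Heterogeneous Models** The closest threshold result is that of Gulikers et al. (2017, 2018) for the undirected degree-corrected model. There, all vertices share one bias. Stephan and Massoulié (2022) analyze weighted graphs with independent edges, which is close to the known-parameter benchmark of Proposition 5. Recent results on directed and degree-corrected models (Aalipur and Qin, 2026; Arts, 2026) concern exact or almost exact recovery at diverging degree.

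A sender and its targets form a hyperedge, and our lower bound is related to those of Gu and Polyanskiy (2023) and Gu and Pandey (2024) for hypergraph block models. In crowdsourcing, Karger et al. (2014) found a transition governed by the second moment of worker reliability, an analogue of our $\beta$. There, workers have no label to recover, so there is no $\alpha$. The gap in Theorems 3 and 4 resembles the one in sparse PCA (Banks et al., 2018). We know of no earlier weak recovery threshold for the DHSBM with unknown parameters.

### 1.4. Model and Notation

**Definition 7 (DHSBM)** *Given $1\ge p_u\ge q_u\ge0$ for $u\in[n]$, draw $\sigma\in\{\pm1\}^n$ uniformly. Independently for each ordered pair $u\neq v$, create the arc $u\to v$ with probability $p_u$ if $\sigma_u=\sigma_v$, and $q_u$ otherwise. This probability equals $d_u(1+\theta_u\sigma_u\sigma_v)/n$.*

The parameters may depend on $n$. They have profile $\pi$ if the empirical law of $(d_u,\theta_u)$ converges weakly to a probability law $\pi$ on $[0,\infty)\times[0,1]$. When they are drawn independently from $\pi$, we cap probabilities at 1.

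In the *Poisson version*, the parameters are drawn independently from $\pi$. Each ordered pair, including loops, receives $\mathrm{Poi}(d_u(1+\theta_u\sigma_u\sigma_v)/n)$ arcs. We also condition on $|\sum_u\sigma_u|\le n^{0.6}$, an event of probability $1-o(1)$.

The *overlap* of $\hat\sigma\in\{\pm1\}^n$ is $|\langle\hat\sigma,\sigma\rangle|/n$. Weak recovery means that the overlap exceeds a positive constant with probability $1-o(1)$ (w.h.p.). It is *impossible* if the overlap of every estimator tends to zero in probability.

Let $A$ be the adjacency matrix. The *row* $N(u)$ is the set of targets of $u$, and $k_u=|N(u)|$. We write $(k)_j=k(k-1)\cdots(k-j+1)$. The letters $c,C$ denote positive constants that do not depend on $n$.

## 2. Description of the Algorithm

A *configuration* consists of positive integers $K,r,J$ and rational weights $w_1(k),w_2(k)\in[0,1]$ that vanish for $k>K$. For $S\subseteq[n]\setminus\{u\}$ with $|S|\le2$, define $\varphi_u(S)$ by $\varphi_u(\emptyset)=1$ and
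$$\varphi_u(\{v\})=w_1(k_u)\Big(A_{uv}-\frac{k_u}n\Big),$$
$$\varphi_u(\{v,v'\})=w_2(k_u)\Big(A_{uv}A_{uv'}-\frac{k_u-1}n(A_{uv}+A_{uv'})+\frac{(k_u)_2}{n^2}\Big).$$
The rows of a set $U$ are withheld: for $u\in U$ and $S\ne\emptyset$, we put $\varphi_u(S)=0$.

Let $\ell=\lfloor\varepsilon\ln n/10\rfloor$. A *segment* $\gamma$ is a sequence of distinct vertices $x_0,\dots,x_\ell$, together with an orientation of each consecutive pair. The first and last pairs must be oriented $x_0\to x_1$ and $x_{\ell-1}\to x_\ell$. These arcs need not belong to the graph. If $N_\gamma(u)$ is the set of out-neighbors of $u$ in $\gamma$, put
$$X_\gamma=\prod_{u\in\gamma}\varphi_u(N_\gamma(u)).$$

Draw $\lceil e^{\ell+1}\ln^3n\rceil$ random colorings of $[n]$ with $\ell+1$ colors. Let $c_\gamma$ be the number of colorings that give distinct colors to the vertices of $\gamma$, divided by its expectation. Define
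$$M_{xy}=\sum_{\gamma\text{ from }x\text{ to }y}c_\gamma X_\gamma .$$

**Algorithm 1** Phase1 (one candidate from one configuration)

1. Draw $g\in\{\pm1\}^n$ uniformly, and compute $x=M^rg$.
2. If $x\ne0$, rescale it so that $\|x\|^2=n$.
3. Draw $t\in[-J,J]$ uniformly, and return $\hat\sigma_v=\mathrm{sign}(x_v-t)$.

**Algorithm 2** Phase2 (selection among candidates)

1. For each candidate $\hat\sigma$, put $z_v=\hat\sigma_v-\frac1n\sum_{v'}\hat\sigma_{v'}$.
2. Its score is the sum of $z_vz_{v'}$ over all $u\in U$ with $k_u=2$, where $N(u)=\{v,v'\}$.
3. Return a candidate of maximum score.

**Algorithm 3** WeakRecovery

1. Put each vertex in $U$ independently with probability $1/\ln n$, and draw the colorings.
2. For every configuration described by at most $\ln\ln n$ bits, run Phase1 $\lceil\ln n\rceil$ times.
3. Apply Phase2 to all the candidates.

## 3. Analysis of WeakRecovery

We first bound the running time. Section 3.2 shows that some candidate has constant overlap, and Section 3.3 shows that Phase2 selects such a candidate.

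### 3.1. Notations and Overview of the Proof

**Lemma 8** *WeakRecovery uses $O(|E|+n^{1+\varepsilon})$ operations. W.h.p., $c_\gamma\in[1/2,2]$ for every segment $\gamma$.*

**Proof** A segment receives distinct colors with probability at least $e^{-\ell-1}$. A Chernoff bound and a union bound over $n^{\ell+1}$ sequences give the second claim.

For the first, fix a coloring and an orientation. Expand $X_\gamma$ by choosing, for each arc, whether its factor $A_{uv}$ appears. Each of the $2^\ell$ terms is a product of vertex weights and entries of $A$, $A^{\mathsf T}$ or the all-ones matrix. Rows with $k_u>K$ can be discarded, so each of these matrices can be applied in time $O(Kn)$.

Dynamic programming over the set of colors already used restricts the sum to sequences with distinct colors, at the cost of a factor $2^{\ell+1}$. Hence one multiplication by $M$ costs $(8e)^\ell\,n\,\mathrm{polylog}\,n=O(n^{1+\varepsilon/2})$. There are polylogarithmically many multiplications. ■

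Assume from now on that $\rho(\pi)>1$. For $u\notin U$, $j\in\{1,2\}$ and $k\sim\mathrm{Poi}(d_u)$, let
$$f_j(u)=\theta_u^j\,\mathbb E[(k)_jw_j(k)],\qquad h_j(u)=\mathbb E[(k)_jw_j(k)^2].$$
Set both to zero for $u\in U$, and put $f_0=h_0=1$. Write $\bar f_j,\bar h_j$ for the averages over $u$.

Outside $U$, these are bounded continuous functions of $(d_u,\theta_u)$. So $\bar f_j$ and $\bar h_j$ converge to $\mathbb E[(k)_jw_j(k)m_j(k)]$ and $\mathbb E[(k)_jw_j(k)^2]$, computed under $\pi$.

Take $K$ large, and take $w_j(k)$ positive and slightly smaller than $m_j(k)$ for $j\le k\le K$. Then, for large $n$,
$$\bar h_j\le\bar f_j,\qquad \bar f_j\ge c,\qquad \varrho:=\bar f_1+\sqrt{\bar f_2}\ge1+c .$$
Choose a constant $r$ such that $L=r\ell$ satisfies $\varrho^L\ge n^2$. The constant $J$ is chosen in Corollary 12. The algorithm tries this configuration once $n$ is large.

We condition on $U$, on the colorings and on $\sigma$. We may assume that $c_\gamma\in[1/2,2]$ and, by Chebyshev's inequality, that
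$$\Big|\sum_uh_j(u)\,\theta_u^i\,\sigma_u\Big|\le n^{0.6}\qquad(0\le i\le j\le2).\tag{1}$$
The rows are now independent. Put $\delta=n^{-1/3}$ and $W=M^r$. Our goal is to show that $W$ has constant correlation with $\sigma\sigma^{\mathsf T}$.

### 3.2. Analysis of Algorithm Phase1

The next three lemmas are proved in Appendix B. The first gives the moments of a single row.

**Lemma 9** *Uniformly in $u$, for $|S|=j\in\{1,2\}$ and $i\ge2$,*
$$\mathbb E\,\varphi_u(S)=n^{-j}\Big(f_j(u)\prod_{v\in S}\sigma_u\sigma_v+O(\delta)\Big),$$
$$\mathbb E|\varphi_u(S)|^i\le n^{-j}\Big(h_j(u)\prod_{v\in S}(1+\theta_u\sigma_u\sigma_v)+O(\delta)\Big).$$
*For any list of at most $4r$ sets $S_i$, we have $\mathbb E\prod_i|\varphi_u(S_i)|\le Cn^{-|\bigcup_iS_i|}$.*

A *system* is a list of at most $4r$ segments whose union is connected. In the union, $u\to v$ and $v\to u$ count as different edges. The *shape* of a system is the list up to renaming vertices and forgetting orientations. If the union has $e$ edges and $\nu$ vertices, its *excess* is $\chi=e-\nu+1$.

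**Lemma 10** *There are at most $(\ln n)^{C(\chi+1)}$ shapes of excess $\chi$. For a shape with $e$ edges and excess $\chi$,*
$$\sum_{\text{systems of this shape}}\Big|\mathbb E\prod_\gamma c_\gamma X_\gamma\Big|\le C^{\chi+1}n^{1-\chi}\varrho^e .$$

Each additional cycle thus costs almost a factor $n$. This gives the main estimate.

**Lemma 11** *W.h.p., $\sigma^{\mathsf T}W\sigma\ge cn\varrho^L$ and $\|W\|_F\le C\varrho^L$.*

**Corollary 12** *W.h.p., some candidate has overlap at least a positive constant.*

**Proof** By Lemma 11, $\|W^{\mathsf T}\sigma\|\ge c\sqrt n\|W\|_F$. The Paley–Zygmund inequality gives $|\langle\sigma,Wg\rangle|\ge\|W^{\mathsf T}\sigma\|/2$ with probability at least $3/16$. Markov's inequality gives $\|Wg\|\le4\|W\|_F$ with probability at least $15/16$. So, with probability at least $1/8$, the rescaled vector satisfies $|\langle\sigma,x\rangle|\ge c_1n$ for a constant $c_1>0$.

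The mean of $\hat\sigma_v$ over $t$ is $\tilde x_v/J$, where $\tilde x_v$ is $x_v$ clipped to $[-J,J]$. Also $\sum_v|x_v-\tilde x_v|\le n/J$. Taking $J\ge2/c_1$, the expected overlap is at least $c_1/(2J)$. Each run therefore has constant overlap with constant probability, and there are $\lceil\ln n\rceil$ independent runs. ■

### 3.3. Analysis of Algorithm Phase2

**Lemma 13** *Let $c_\pi=\frac12\mathbb E[d^2e^{-d}\theta^2]>0$. W.h.p., every candidate has score $|U|\,(c_\pi\cdot\mathrm{overlap}^2+o(1))$.*

**Proof** Given $\sigma$ and $U$, the candidates are independent of the withheld rows. By equation (3) of Appendix B,
$$\Pr[N(u)=\{v,v'\}]=n^{-2}\big(d_u^2e^{-d_u}(1+\theta_u\sigma_u\sigma_v)(1+\theta_u\sigma_u\sigma_{v'})+O(\delta)\big).$$
Since $\sum_vz_v=0$, row $u$ contributes $\frac12d_u^2e^{-d_u}\theta_u^2(\langle z,\sigma\rangle/n)^2+O(\delta)$ in expectation. By (1), $\langle z,\sigma\rangle=\langle\hat\sigma,\sigma\rangle+o(n)$. The average of $\frac12d_u^2e^{-d_u}\theta_u^2$ over the random set $U$ tends to $c_\pi$ in probability. The contributions are bounded and independent, so Hoeffding's inequality and a union bound over the candidates finish the proof. ■

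Lemma 8, Corollary 12 and Lemma 13 prove Theorem 1.

## Appendix A. Auxiliary Claims

For a bounded variable $F$ and an observation $O$, write $\mathcal I(F;O)=\mathbb E[\mathbb E(F\mid O)^2]$. Every function of a sign $y\in\{\pm1\}$ is affine. Therefore
$$\mathcal I(F;O,y)-\mathcal I(F;O)=\mathbb E\left[\frac{\mathrm{Cov}(F,y\mid O)^2}{\mathrm{Var}(y\mid O)}\right],\tag{2}$$
with $0/0=0$. We also use the *association inequality*: two nondecreasing functions of one real random variable have nonnegative covariance.

A channel with input $s\in\{\pm1\}$ is *symmetric* if an involution of its outputs exchanges the two conditional laws. Its *strength* is $\mathcal I(s;O)$ for uniform $s$. The following comparison is standard in information percolation.

**Lemma 14** *Let $F,s_1,\dots,s_j$ be signs with any joint law. Observe each $s_i$ through an independent symmetric channel of strength $\eta_i$. Then $\mathcal I(F;\text{observations})$ does not decrease if each channel is replaced by one that reveals $s_i$ with probability $\eta_i$, and reveals nothing otherwise.*

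**Proof** Grouping outputs into orbits of the involution, channel $i$ amounts to a pair $(x,y)$. Here $x\in[0,1]$ is independent of the signs, $\mathbb Ex^2=\eta_i$, and $y$ is a sign with conditional mean $xs_i$. Let $O$ denote the other observations. Given $x$,
$$\mathrm{Cov}(F,y\mid O)=x\,\mathrm{Cov}(F,s_i\mid O),\qquad\mathrm{Var}(y\mid O)\ge\mathrm{Var}(s_i\mid O).$$
By (2), the gain from channel $i$ is at most $\eta_i$ times the gain from seeing $s_i$. Replace the channels one at a time. ■

## Appendix B. Proofs of the Upper Bounds

### B.1. Proofs of Section 3.2

**Proof of Lemma 9** For bounded $k$ and a set $T\not\ni u$ of bounded size $t$, we claim that
$$\Pr[T\subseteq N(u),\,k_u=k]=n^{-t}\Big((k)_t\Pr[\mathrm{Poi}(d_u)=k]\prod_{v\in T}(1+\theta_u\sigma_u\sigma_v)+O(\delta)\Big).\tag{3}$$
The left side equals $(d_u/n)^t\prod_{v\in T}(1+\theta_u\sigma_u\sigma_v)\cdot\Pr[k'=k-t]$, where $k'$ counts the targets outside $T$. By (1), $\mathbb Ek'=d_u(1+O(n^{-0.4}))$.

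If $d_u\le\ln^2n$, Poisson approximation puts $k'$ within total variation $O(n^{-0.4}\ln^2n)$ of $\mathrm{Poi}(d_u)$. Then (3) follows from $d^t\Pr[\mathrm{Poi}(d)=k-t]=(k)_t\Pr[\mathrm{Poi}(d)=k]$. If $d_u>\ln^2n$, both the left side and the main term are $n^{-\omega(1)}$.

Now insert (3) into the definition of $\varphi_u(S)$. The terms combine through the identity
$$\sum_{T\subseteq S}(-1)^{|S\setminus T|}\prod_{v\in T}(1+\theta_u\sigma_u\sigma_v)=\prod_{v\in S}\theta_u\sigma_u\sigma_v,$$
which gives the mean.

For $S\neq\emptyset$ and large $n$, we have $|\varphi_u(S)|\le w_{|S|}(k_u)\le1$ and
$$|\varphi_u(S)|\le C\,\mathbf 1\{k_u\le K\}\prod_{v\in S}(A_{uv}+1/n).$$
Expanding this bound and using (3) gives the last claim. It also shows that the event $S\not\subseteq N(u)$ contributes $O(n^{-j-1})$ to $\mathbb E\varphi_u(S)^2$. Applying (3) on the complementary event gives the bound for $i=2$, and hence for all $i\ge2$. ■

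**Proof of Lemma 10** Call a vertex *special* if it is an endpoint of a segment or has degree at least 3 in the union. Every leaf is an endpoint, so there are $O(\chi+1)$ special vertices. They cut the union into $O(\chi+1)$ *chains*, whose interior vertices have degree 2. A segment that enters a chain traverses all of it.

A shape is determined by the endpoints and length of each chain, and by the starting vertex and set of chains of each segment. The union has $O(\ln n)$ vertices, so this gives the stated number of shapes.

Fix a shape and an orientation of its edges. The expectation factorizes over rows. By Lemma 9, each row contributes $n^{-j}$ times a normalized factor, where $j$ is its out-degree in the union. The powers of $n$ multiply to $n^{-e}$. A special vertex has factor at most $C$ and can be chosen in at most $n$ ways.

It remains to sum the factors over the interior vertices of each chain, and we may drop the requirement that these be distinct. Suppose there are $i$ of them, with out-degrees $j_1,\dots,j_i$. We claim that the sum is at most $Cn^i\prod_t\bar f_{j_t}$.

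If one segment uses the chain, each factor is at most $f_j(u)+O(\delta)$. The claim follows because $\delta L=o(1)$.

If several segments use it, first fix the signs of the interior vertices. By (1), summing the factor of one position over all vertices $u$ of the prescribed sign $s$ gives at most
$$\frac n2\Big(\frac1n\sum_{u}h_j(u)\prod_{v\in S}(1+\theta_u\,s\,\sigma_v)+C\delta\Big),$$
where $S$ is its set of out-neighbors in the chain. The bracket is a nonnegative multilinear polynomial in the edge signs $s\sigma_v$, with constant term $\bar h_j+C\delta$. Each edge sign occurs in at most one bracket.

For uniform interior signs, the edge signs are uniform subject to one parity constraint. Removing that constraint costs at most a factor 2. The sum is therefore at most $2n^i\prod_t(\bar h_{j_t}+C\delta)$, and the claim follows from $\bar h_j\le\bar f_j$.

Finally, sum $\prod_t\bar f_{j_t}$ over the orientations of the chain. The result is the sum of the entries of
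$$\begin{pmatrix}\bar f_1&1\\ \bar f_2&\bar f_1\end{pmatrix}^{i}.\tag{4}$$
The matrix has positive entries and top eigenvalue $\varrho$, so for $i\ge1$ every entry of (4) is $\Theta(\varrho^i)$. Multiplying over chains gives $C^{\chi+1}n^{\nu-e}\varrho^e$. ■

**Proof of Lemma 11** Entries of $W$ are sums over *walks*, that is, concatenations of $r$ segments. Two consecutive edges of a walk are always different. At a junction this holds because one edge enters the junction and the other leaves it. So walks are non-backtracking.

By Lemma 10, all systems with excess at least $\chi_0$ and at most $e_0$ edges contribute in total at most
$$n^{1-\chi_0+o(1)}\varrho^{e_0}\qquad(\chi_0=0,1,2).\tag{5}$$

*Mean of $\sigma^{\mathsf T}W\sigma$.* Walks of positive excess contribute $o(n\varrho^L)$ by (5). A walk of excess zero is a path, and each of its rows occurs in at most one nontrivial factor. The edge signs multiply to the product of the two endpoint signs. Up to a coefficient in $[2^{-r},2^r]$, the path therefore contributes $n^{-L}\prod_u(f_{j(u)}(u)+O(\delta))$.

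For a fixed orientation, the sum of $\prod_uf_{j(u)}(u)$ over distinct vertices is at least $\prod(n\bar f_j-CL)=(1-o(1))n^{L+1}\prod\bar f_j$. The error terms add up to at most $n^{L+1}(\prod(\bar f_j+C\delta)-\prod\bar f_j)$, which is of smaller order. Summing over the allowed orientations with (4) gives $\mathbb E\,\sigma^{\mathsf T}W\sigma\ge cn\varrho^L$.

*Variance of $\sigma^{\mathsf T}W\sigma$.* Vertex-disjoint walks are independent. For intersecting walks, the expectations of the products add up to at most $n^{1+o(1)}\varrho^{2L}$ by (5). The products of the expectations obey the same bound. Indeed, the proof of Lemma 10 still applies to them, since by Lemma 9 and Jensen's inequality its bound for each row also holds for a product of two expectations. The variance is thus $o(n^2\varrho^{2L})$.

*Mean of $\|W\|_F^2$.* We sum over pairs of walks with the same endpoints. By (5) and $\varrho^L\ge n^2$, identical pairs and pairs of excess at least 2 contribute $o(\varrho^{2L})$. Two distinct non-backtracking walks with the same endpoints cannot lie in a tree. So we are left with unions that contain exactly one cycle.

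Put $h=2L-e$. Remove the longest common prefix of the two walks, and then the longest common suffix of what remains. The remaining parts form a cyclically non-backtracking closed walk, which winds around the cycle. The prefix consists of a path into the cycle, followed by some steps around it. The same is true of the reversed suffix.

Up to boundedly many choices of direction, the shape is thus determined by six integers:

- the lengths of the prefix and of the suffix;
- the winding number;
- the numbers of steps that the prefix and the suffix take on the cycle;
- the length shared by the two pendant paths.

Each of them is at most $h+1$. By Lemma 10, these pairs contribute at most $C\sum_{h\ge0}(h+2)^6\varrho^{2L-h}\le C\varrho^{2L}$.

*Variance of $\|W\|_F^2$.* We sum covariances over two intersecting closed walks of length $2L$. Unions of excess at least 2 contribute $o(\varrho^{4L})$.

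If the excess is at most 1, then $e\le3L$. To see this, note that a closed walk uses every edge off the cycle an even number of times. If one of the two walks lies in a tree, it has at most $L$ distinct edges. If both contain the cycle, then $e\le2L$. So these unions contribute at most $n^{1+o(1)}\varrho^{3L}=o(\varrho^{4L})$.

Chebyshev's inequality now gives both statements. ■

### B.2. Proof of Theorem 4

Fix $0<b<\eta/2$, and let $\kappa>0$ be small. Take $d=b/\kappa$. Let $\theta=1$ with probability $\kappa$, and $\theta=0$ otherwise. Then $\rho=d\kappa^2+d\kappa<\eta$.

The algorithm searches for disjoint sets $V,V'$ of $\lfloor\kappa n/3\rfloor$ senders whose sets of targets $N(V)$ and $N(V')$ are disjoint. It outputs $N(V)$ and its complement. Such a pair exists w.h.p.: take senders of bias 1 from opposite communities.

Condition on the parameters and on nearly balanced labels. Let $\tau_V$ be the average of $\theta_u\sigma_u$ over $V$, and put $F(x)=1-e^{-b(1+x)/3}$. For fixed $V,V'$, the events $v\in N(V)$ and $v\in N(V')$ are all independent. Their probabilities are $F(\tau_V\sigma_v)+o(1)$ and $F(\tau_{V'}\sigma_v)+o(1)$.

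There are $\exp(O(\kappa\ln(1/\kappa))n)$ pairs $V,V'$. By Hoeffding's inequality, w.h.p. all of them satisfy
$$\frac{|N(V)\cap N(V')|}n\ge\frac{F(-|\tau_V|)F(0)}2-\zeta,\qquad\Big|\frac1n\sum_{v\in N(V)}\sigma_v\Big|\ge\frac{F(|\tau_V|)-F(-|\tau_V|)}2-\zeta,$$
where $\zeta\to0$ as $\kappa\to0$. For small $\kappa$, the first bound forces $|\tau_V|\ge1/2$ for any pair the search can return. The second then gives constant overlap. ■

## Appendix C. Proofs of the Lower Bounds

### C.1. Information in One Row

**Lemma 15** *Let $\theta\in[a,2a]\cap[0,1]$ be random, with $m_i=\mathbb E\theta^i$. Let $s_0$ be an independent uniform sign. Given these, let $s_1,s_2,\dots$ be independent signs of mean $\xi=\theta s_0$. For every $j\ge0$,*
$$\mathcal I(s_0;s_1,\dots,s_j)\le jm_1^2,\qquad\mathcal I(\xi;s_1,\dots,s_j)\le jm_2^2,\qquad\mathcal I(\xi;s_0,\dots,s_j)\le m_1^2+jm_2^2 .$$

**Proof** We may assume $2a\le1$, and by continuity $\theta<1$.

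*Step 1: the bias is learned slowly.* Consider any law on $[a,2a]$ with mean $t$. Then $\mathrm{Var}\,\theta\le(2a-t)(t-a)$. Also, $\mathrm{Cov}(\theta^2,\theta)=\mathbb E[(\theta-t)^2(\theta+t)]$ is the mean of a convex function on $[a,2a]$. It is therefore largest for the law on the two endpoints, where it equals $3a(2a-t)(t-a)$. Since $1-t^2\ge(2a-t)(2a+t)/(4a^2)$, we obtain
$$\frac{\mathrm{Var}\,\theta}{1-t^2}\le a^2,\qquad0\le\frac{\mathrm{Cov}(\theta^2,\theta)}{1-t^2}\le3a^3 .$$
In addition, $\mathrm{Var}\,\theta\le a^2/4$ and
$$\mathrm{Cov}(\theta^2,\theta)\le\mathbb E[(\theta^2-a^2)(\theta-a)]\le a\,\mathbb E[\theta^2-a^2].$$

Reveal the signs $s_0s_1,\dots,s_0s_j$ one at a time. Each has conditional mean $\theta$. Applying (2), and the bounds above to each posterior law, gives
$$\mathcal I(\theta;s_0,\dots,s_j)\le m_1^2+\frac{ja^4}4,\tag{6}$$
$$\mathcal I(\theta^2;s_0,\dots,s_j)\le m_2^2+3ja^4(m_2-a^2)\le m_2^2+\frac{jm_2^3}2.\tag{7}$$
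The last step uses $a^4(m_2-a^2)\le4m_2^3/27$. As $m_2\ge a^2$, inequality (6) proves the third claim.

*Step 2: the targets are redundant.* Let $O=(s_1,\dots,s_j)$ and $S=s_1+\dots+s_j$. Write $G_j=\mathcal I(s_0;O)$ and $H_j=\mathcal I(\xi;O)$. Put
$$t=\mathbb E[\theta\mid O],\quad v=\mathbb E[\theta^2\mid O],\quad b=|\mathbb E[s_0\mid O]|,\quad z=|\mathbb E[\xi\mid O]| .$$
The posterior of $\theta$ is its prior reweighted by $(1-\theta^2)^{j/2}\cosh(S\operatorname{artanh}\theta)$. It increases with $|S|$ in the likelihood ratio order. The conditional means of $s_0$ and $\xi$ both have the sign of $S$, and
$$b=\mathbb E[\tanh(|S|\operatorname{artanh}\theta)\mid O],\qquad z=\mathbb E[\theta\tanh(|S|\operatorname{artanh}\theta)\mid O].$$
Hence $t,v,b,z$ are all nondecreasing functions of $|S|$. Moreover $z\le\min(t,b)$, and $z\ge tb$ by association. By (2) and association again,
$$G_{j+1}-G_j=\mathbb E\frac{(t-bz)^2}{1-z^2}\le\mathbb E[t^2(1-b^2)]\le\mathbb E[t^2]\,(1-G_j),\tag{8}$$
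$$H_{j+1}-H_j=\mathbb E\frac{(v-z^2)^2}{1-z^2}\le\mathbb E[v(v-z^2)]\le\mathbb E[v^2]-m_2H_j.\tag{9}$$
Linear regression on $S$ gives the lower bounds
$$G_j\ge\frac{jm_1^2}{1+(j-1)m_2},\qquad H_j\ge\frac{jm_2^2}{1+(j-1)m_2}.$$

*Step 3: induction on $j$.* We have $G_0=H_0=0$.

If $(j+1)m_2\ge1$, then $H_{j+1}\le m_2\le(j+1)m_2^2$. Otherwise $H_j\ge jm_2^2/2$, and (7) and (9) give $H_{j+1}-H_j\le m_2^2$.

If $(j+1)m_1^2\ge1$, the bound on $G_{j+1}$ is trivial. Otherwise $G_j\ge jm_1^2/3$, because $m_2\le2m_1^2$. Then (6) and (8) give
$$G_{j+1}-G_j\le m_1^2\Big(1+\frac{jm_1^2}4\Big)\Big(1-\frac{jm_1^2}3\Big)\le m_1^2 .\qquad■$$

### C.2. Proof of Theorem 2

**The tree.** Let $\mu_k$ be the probability that $\mathrm{Poi}(d)=k$ under $\pi$. A *$k$-row* consists of a sender and $k$ targets. Its labels are distributed as $(s_0,\dots,s_k)$ in Lemma 15, with $\theta$ drawn from its conditional law given $k$.

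Grow a tree of rows from a root with a uniform label. Every vertex is the sender of exactly one row, whose size has law $\mu$ unless the vertex was reached through that row. For each $k\ge1$, every vertex is also a target in $\mathrm{Poi}(k\mu_k)$ new $k$-rows. The other members of a new row lie one level deeper. Their labels are drawn conditionally on the label of the vertex that produced the row. Since $\mathbb E\,d<\infty$, every level is finite.

Let $x_R$ be the value of $\mathcal I$ for the root label, given the unlabeled tree and the labels at depth $R$. Let $y_R$ be the same quantity when the row sent by the root is deleted. By the Markov property, both sequences are nonincreasing. Call their limits $x$ and $y$.

Consider a tree of depth $R+1$, and a row that contains the root. The subtrees of its other members are independent symmetric channels. Their strength is $x_R$ for a target and $y_R$ for a sender. By Lemmas 14 and 15:

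- the row sent by the root has strength at most $\sum_k\mu_k\,k\,m_1(k)^2x_R=\alpha x_R$;
- a $k$-row in which the root is a target has strength at most $m_1(k)^2y_R+(k-1)m_2(k)^2x_R$.

By Lemma 14, independent channels of strengths $\eta_i$ from one sign have combined strength at most $1-\prod_i(1-\eta_i)$. Averaging over the Poisson numbers of rows and letting $R\to\infty$, we get
$$y\le1-e^{-\alpha y-\beta x},\qquad x\le\alpha x+y .$$

Suppose that $\alpha+\sqrt\beta\le1$. If $\beta=0$ then $\alpha=0$, so in all cases $\alpha<1$. Thus $x\le y/(1-\alpha)$, and $\beta\le(1-\alpha)^2$ gives $\alpha y+\beta x\le y$. Hence $y\le1-e^{-y}$, which forces $x=y=0$.

**The graph.** Fix $R$. To *expand* a vertex, reveal its own row and every row that contains it. Starting from vertex 1, expand all vertices of depth less than $R$. Let $B$ be the revealed structure, $I$ the set of expanded vertices, and $\partial$ the set of vertices of depth $R$.

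The labeled structure $B$ converges in total variation to the tree above, cut at depth $R$. Indeed, a row has asymptotically $\mathrm{Poi}(d)$ new targets. The senders pointing to a given vertex are asymptotically Poisson in number, with parameters size-biased by $d$. The identity
$$d\Pr[\mathrm{Poi}(d)=k-1]=k\Pr[\mathrm{Poi}(d)=k]$$
gives both the intensity $k\mu_k$ and the stated conditional law of $\theta$. The size of $B$ is tight, so w.h.p. the exploration meets no vertex twice and avoids vertex 2.

Condition on $B$, on its labels, and on the parameters of the revealed rows. By tightness, we may assume that the size of $B$ and these parameters are bounded. The remaining labels and parameters are independent across vertices.

For a vertex $u$, their prior is reweighted by the probability that certain arcs are absent. These are the arcs from $u$ to $I$, and those from the revealed rows to $u$. The weight is $1-O(\min\{1,(1+d_u)/n\})$. The squared Hellinger distance from the prior is therefore at most
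$$C\,\mathbb E\min\{1,(1+d)^2/n^2\}=o(1/n),$$
by dominated convergence. Summing over vertices, we may remove all these weights at a cost $o(1)$ in total variation.

The unrevealed arcs go from unrevealed rows to $[n]\setminus I$. Once the weights are removed, these arcs and $\sigma_2$ are conditionally independent of $\sigma_1$ given $(B,\sigma_\partial)$. Hence $\mathcal I(\sigma_1;A,\sigma_2)\le x_R+o(1)$.

Letting $R\to\infty$ shows that $\mathbb E|\mathbb E[\sigma_1\sigma_2\mid A]|\to0$. By exchangeability, the expected squared overlap of any estimator is at most $1/n+\mathbb E|\mathbb E[\sigma_1\sigma_2\mid A]|$. ■

### C.3. Proof of Proposition 5

If $\rho^*>1$, run the algorithm with the weights $\theta_u^j\mathbf 1\{k\le K\}$ in row $u$. Then $\bar f_j=\bar h_j$, and their limit tends to $\mathbb E\lambda^j$ as $K\to\infty$. Section 3 applies without change.

If $\rho^*\le1$, repeat Section C.2 with the parameters of each row observed. Lemma 15 is then applied to a deterministic $\theta$, and is trivial for $\theta=0$. The coefficients $\alpha$ and $\beta$ become $\mathbb E[k\theta^2]=\mathbb E\lambda$ and $\mathbb E[(k)_2\theta^4]=\mathbb E\lambda^2$.

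Finally, Jensen's inequality gives $\alpha\le\mathbb E\lambda$ and $\beta\le\mathbb E\lambda^2$. The first inequality is strict unless $\mathrm{Var}(\theta\mid k=1)=0$, which means that $\theta$ is constant on $\{d>0\}$. ■

### C.4. Proof of Theorem 3

**Lemma 16** *If $\rho<1$, then $\max_{|z|=1}\mathrm{Re}\big(\alpha z+\tfrac12(\beta-\alpha^2)z^2\big)<\tfrac12$.*

**Proof** We first show that $\alpha<2/3$. Otherwise $\sqrt\beta<1/3$. Using $m_1^2\le m_2$ and Cauchy–Schwarz, we would get
$$\alpha\le\mu_1+\sqrt{2\beta\Pr[k\ge2]}\le\mu_1+\frac{1+2\Pr[k\ge2]}6=\frac12+\frac{\mathbb E[e^{-d}(2d-1)]}3 .$$
Since $e^{-d}(2d-1)\le2e^{-3/2}<1/2$, the right side is less than $2/3$, a contradiction.

Put $g=\alpha^2-\beta$ and $t=\mathrm{Re}\,z$. The function to maximize is $\alpha t-g(t^2-1/2)$.

If $g\le\alpha/2$, the maximum is at $t=1$, where the value is $\frac12(1+\beta-(1-\alpha)^2)<\frac12$.

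If $\alpha/2<g\le\alpha^2$, the maximum is $g/2+\alpha^2/(4g)$. This is convex in $g$, so it is at most $\max\{3\alpha/4,\ \alpha^2/2+1/4\}<1/2$. ■

**Proof of Theorem 3** List the targets $t_{u,1},\dots,t_{u,k_u}$ of each row in random order. Under $\mathbb Q$, given the out-degrees, all targets are independent and uniform. Let $\bar\sigma=\frac1n\sum_v\sigma_v$ and $X_u=\sigma_u\bar\sigma$. The likelihood ratio is
$$\Lambda=\mathbb E_\sigma\prod_u\mathbb E\Big[e^{-d\theta X_u}\prod_{i\le k_u}(1+\theta\sigma_u\sigma_{t_{u,i}})\ \Big|\ k=k_u\Big],$$
where the inner expectation is over $(d,\theta)\sim\pi$, given that $\mathrm{Poi}(d)=k_u$.

Given the out-degrees, a polynomial of degree $D$ is a sum of functions of at most $D$ targets each. Let $\Lambda^{\le D}$ be the orthogonal projection of $\Lambda$ onto such sums in $L^2(\mathbb Q)$. By Cauchy–Schwarz, it suffices to bound $\|\Lambda^{\le D}\|$.

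Let $\sigma'$ be an independent copy of $\sigma$, and put $q=\langle\sigma,\sigma'\rangle/n$. Split each target's factor into its mean $1+\theta X_u$ and its centered part $\theta\sigma_u(\sigma_t-\bar\sigma)$. Orthogonality gives
$$\|\Lambda^{\le D}\|^2=\mathbb E_{\sigma,\sigma'}\sum_{j\le D}[z^j]\,\Phi(z),\qquad\Phi(z)=\prod_u\Psi\big(X_u,X'_u,\,z\sigma_u\sigma'_u(q-\bar\sigma\bar\sigma')\big),$$
where $[z^j]$ extracts a coefficient and
$$\Psi(X,X',Y)=\mathbb E\Big[e^{-d\theta X-d'\theta'X'}\big((1+\theta X)(1+\theta'X')+\theta\theta'Y\big)^k\Big].$$
Here $(d,\theta)$ and $(d',\theta')$ are conditionally independent given $k$.

Since $d$ is bounded, $\Psi$ is entire. We have $\Psi(X,0,0)=\Psi(0,X',0)=1$ and $\Psi(0,0,Y)=1+\alpha Y+\beta Y^2/2+O(Y^3)$. So, near the origin, for some real constants $c_1,c_2$,
$$\ln\Psi=\alpha Y+\tfrac12(\beta-\alpha^2)Y^2+c_1XX'+c_2Y(X+X')+O(|X|^3+|X'|^3+|Y|^3).$$

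Sum this over $u$, recalling that $|\bar\sigma|,|\bar\sigma'|\le n^{-0.4}$. The mixed terms add up to $O(n|q\bar\sigma\bar\sigma'|+1)=O(n|q|^3+1)$. For $|z|\le2$ and small $|q|$, we obtain
$$\ln|\Phi(z)|=nq^2\,\mathrm{Re}\big(\alpha z+\tfrac12(\beta-\alpha^2)z^2\big)+O(n|q|^3+1).$$

*Small overlaps.* By Lemma 16, there are $\eta,q_0>0$ such that $|\Phi(z)|\le Ce^{(1/2-\eta)nq^2}$ whenever $|z|=1+\eta$ and $|q|\le q_0$. By Cauchy's estimate, the sum of the absolute values of all coefficients of $\Phi$ satisfies the same bound, with a larger constant. Its expectation is bounded, because $\Pr[|q|\ge t]\le Ce^{-nt^2/2}$.

*Large overlaps.* On a small circle $|z|=s$, we have $|\Phi(z)|\le e^{Csn}$ for all $q$ and large $n$. So the event $|q|>q_0$ contributes at most $Cs^{-D}e^{Csn-nq_0^2/2}$. Choose first $s$ and then $c$ small enough. This is then $o(1)$ for all $D\le cn$. ■
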